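\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\loss}{\mathrm{loss}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On the Signal Threshold for Sampling from\\ Posterior Gibbs Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random maximum a-posteriori (MAP) perturbations were proposed as a way to sample from posteriors in which both the data and the couplings are strong. We determine how much signal makes such posteriors tractable. Take any discrete graphical model of maximum degree $\Delta$, with arbitrary potentials and hard constraints, and observe a draw from it through independent noise. If the Bhattacharyya coefficient of the noise is below $1/(e\Delta)$, the posterior can be sampled, and its partition function approximated, in polynomial time. No MAP solver is needed. For binary variables in Gaussian noise the condition is asymptotically sharp: sampling takes polynomial time at signal-to-noise ratios above $2\log\Delta+2$, and is NP-hard below $2\log\Delta-\log\log\Delta-O(1)$, even for Ising models. The algorithm also solves the perturbed MAP problems at a somewhat higher signal, and decodes every quantum low-density parity-check code near-optimally below a constant noise rate.
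\end{abstract}

\section{Introduction}

A posterior distribution over images, parses or codewords combines a prior, which couples the variables, with data, which favor a value for each of them. When the couplings are weak, or when the data overwhelm them, correlations decay and sampling is well understood. In many applications both are strong. A coupling may be a hard constraint that no single observation can overrule, and local Markov chains then get trapped.

This ``high signal, high coupling'' regime motivated the MAP perturbation framework \cite{PY,HJ,HMJ}, which samples by maximizing randomly perturbed potentials. Orabona, Hazan, Sarwate and Jaakkola \cite{OHSJ} proved that the perturbed maximum concentrates, so each step of the sampler of \cite{HMJ} needs few MAP computations. The question behind their work remained open: can such posteriors be sampled in polynomial time? The MAP problems are NP-hard in general, and the sampler may restart exponentially often even when they are easy.

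We answer this question when the data are generated by the model. Once the signal exceeds a level that depends only on the degree $\Delta$ of the interaction graph, every posterior can be sampled in polynomial time (Theorem~\ref{thm:main}). The strength and signs of the couplings play no role, and sampling from the prior may be NP-hard. Slightly below that level the problem is NP-hard, although the data are still random (Theorem~\ref{thm:hard}). For $\pm1$ variables in Gaussian noise, the two results place the computational threshold at the signal-to-noise ratio
\[
(2+o(1))\log\Delta .
\]
For comparison, reading off all $n$ variables from their own observations requires a ratio of about $2\log n$. At our threshold a constant fraction of the observations are misleading, and the posterior can have entropy proportional to $n$.

The difficulty is that with unbounded couplings a boundary condition can influence variables at any distance, so correlation decay for worst-case boundary conditions fails. We use a different property. With high probability, a posterior sample passes a likelihood test on every connected set of a suitable logarithmic size, and two configurations that pass cannot differ on all of such a set. A linear program searches for local marginals that satisfy the Gibbs equations and pass these tests. We show that its solution is close to the truth, whether or not it extends to a distribution on all the variables.

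\section{Problem statement}

\paragraph{Notation:} $G$ is a graph on $\{1,\dots,n\}$ with maximum degree at most $\Delta$, where $2\le\Delta\le n$. For a vertex set $A$, let $\partial A$ be the set of its neighbors outside $A$, and let $\bar A=A\cup\partial A$. Variables take values in a set $\cX$ of $q\ge2$ labels. A \emph{pattern} on $A$ is an element of $\cX^A$. Logarithms are natural unless a base is shown, and $\tv$ is total variation distance.

\subsection{Posterior Gibbs distributions}

A \emph{Gibbs distribution on $G$} has the form $p(x)\propto\prod_\alpha\psi_\alpha(x_\alpha)$, where each $\alpha$ is a clique of $G$. The factors are given as tables of nonnegative rational numbers. Zeros are allowed, provided some configuration has positive weight.

A \emph{channel} is a family of probability densities $(W_a)_{a\in\cX}$ with respect to a common measure. We draw $X\sim p$ and then, independently for each $i$, an observation $Y_i\sim W_{X_i}$. The algorithm receives the model and $Y$, and must sample from
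\begin{equation}\label{eq:post}
\mu_Y(x)=\frac1{Z_Y}\prod_\alpha\psi_\alpha(x_\alpha)\prod_{i=1}^nW_{x_i}(Y_i).
\end{equation}
The model is worst-case, and the error is averaged over $Y$. Some assumption on $Y$ is necessary. If the likelihoods are positive, a sampler for arbitrary $Y$ would solve any bounded-degree constraint satisfaction problem.

We measure the noise by the Bhattacharyya coefficient $\rho$ and, when $\cX=\{-1,1\}$, also by the overlap $\kappa$:
\begin{equation}\label{eq:rho}
\rho=\max_{a\in\cX}\int\sqrt{W_a\cdot\max_{b\ne a}W_b},\qquad
\kappa=\int\min(W_{-1},W_1).
\end{equation}
The \emph{Gaussian channel} with signal-to-noise ratio $s$ has $\cX=\{-1,1\}$ and $W_a=N(a\sqrt s,1)$. For this channel $\rho=e^{-s/2}$ and $\kappa=2\Phi(-\sqrt s)$, where $\Phi$ is the standard normal distribution function.

\subsection{Sampling with low dimensional perturbations}

Let $\theta(x)$ be the logarithm of the unnormalized weight in \eqref{eq:post}. The perturbed MAP value is
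\begin{equation}\label{eq:V}
V=\max_x\Big\{\theta(x)+\sum_i\gamma_i(x_i)\Big\},
\end{equation}
where the $\gamma_i(a)$ are independent zero-mean Gumbel variables. One pass of the sampler of \cite{HMJ} succeeds with probability $Z_Y/\exp(\E_\gamma V)$.

High signal does not make this probability large. Let the prior consist of $n/2$ disjoint pairs of spins, each constrained to be equal, and use the Gaussian channel. A pair with posterior log-odds $h$ contributes
\[
\E\log(1+e^{h+\xi})-\log(1+e^h)>0
\]
to $\E_\gamma V-\log Z_Y$, where $\xi$ is standard logistic. These contributions are i.i.d., so for every fixed $s$ the success probability is typically $e^{-\Omega(n)}$. Single-site dynamics cannot move at all in this model.

\subsection{Related work}

Polynomial-time algorithms are known for Ising models with independent random fields whose variance is large in terms of both the degree and the coupling strength \cite{HLPRW,EEGP}. Our data are drawn from the model, and our condition does not involve the couplings. For attractive models with arbitrary fields, approximate counting is \#BIS-hard \cite{GJ}; Liu and Yin \cite{LY} recently gave an algorithm with running time $\exp(\widetilde O(n^{1/3}))$. We know of no earlier polynomial-time guarantee for arbitrary potentials at constant Gaussian signal.

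Our algorithm combines three existing ideas. Exchanging two samples on a finite cluster of disagreement is van den Berg's argument for uniqueness of Gibbs measures \cite{vdB}. Moitra \cite{Moitra} used a coupling to analyze a linear program for marginals, and linear programs that impose the local Gibbs equations are studied in \cite{CS}. Counting errors on connected sets is the method of Kovalev and Pryadko \cite{KP} and Gottesman \cite{Got} for proving that minimum-weight decoding of sparse codes has a noise threshold. That decoder is not efficient in general, and efficient decoders have relied on further structure such as expansion \cite{FGL}. The new step here is to put the tests on connected sets inside the linear program. This forces small disagreement clusters without any decay of influence from the boundary.

Posterior sampling from noisy linear measurements is hard under cryptographic assumptions \cite{GJPPX}. Our hardness proof draws on leakage-resilient computation. It uses secret sharing of wires \cite{ISW}, the reduction of noisy leakage to random probing \cite{DDF}, recursive amplification \cite{AIS}, and Kilian's randomization \cite{Kilian} of Barrington's programs \cite{Bar}.

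\section{Sampling above the threshold}

We first give a linear program for the marginals of an arbitrary Gibbs distribution and bound its error. We then show that the error is small for posteriors, and apply the result to MAP perturbations and to decoding.

\subsection{A linear program for Gibbs marginals}

Let $\mu(x)=Z^{-1}\prod_\alpha\varphi_\alpha(x_\alpha)$ be a Gibbs distribution on $G$. For a pattern $a$ on $\bar A$, write $\mu(a)$ for its marginal probability, and put
\[
w_A(a)=\prod_{\alpha:\ \alpha\cap A\neq\emptyset}\varphi_\alpha(a_\alpha).
\]
This is well defined because a clique that meets $A$ lies in $\bar A$. The other factors do not involve $A$, so
\begin{equation}\label{eq:dlr}
\mu(a)=c_A(a_{\partial A})\,w_A(a)
\end{equation}
for some function $c_A$ of the boundary values alone.

Fix a vertex $v$ and an integer $k\ge1$. Let $\cA_v$ be the family of connected sets that contain $v$ and have at most $k$ vertices. At most $(e\Delta)^{j-1}$ connected sets of size $j$ contain $v$ \cite[Lemma 2.1]{BCKL}, so $|\cA_v|\le(e\Delta)^k$. A \emph{list system} at $v$ assigns to each $A\in\cA_v$ a set $\cL_A$ of patterns on $\bar A$, subject to two conditions:
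\begin{itemize}
\item[(L1)] If $A\subset A'$, every pattern in $\cL_{A'}$ restricts to a pattern in $\cL_A$.
\item[(L2)] If $|A|=k$, any two patterns in $\cL_A$ agree at some vertex of $A$.
\end{itemize}
The \emph{loss} of $\mu$ is the total probability that the lists miss:
\[
\loss_v(\mu)=\sum_{A\in\cA_v}\mu\{x:\ x_{\bar A}\notin\cL_A\}.
\]

The linear program has a variable $\nu_A(a)\ge0$ for each $A\in\cA_v$ and $a\in\cL_A$. Write $|\nu_A|=\sum_a\nu_A(a)$. The program minimizes $\sum_{A\in\cA_v}(1-|\nu_A|)$ subject to $|\nu_{\{v\}}|\le1$ and
\begin{align}
\sum_{a'\in\cL_{A'}:\ a'_{\bar A}=a}\nu_{A'}(a')&\le\nu_A(a)
&&\text{for }A\subset A',\ |A'|=|A|+1,\ a\in\cL_A,\label{eq:cons}\\
\nu_A(a)\,w_A(b)&=\nu_A(b)\,w_A(a)
&&\text{for }a,b\in\cL_A\text{ with }a_{\partial A}=b_{\partial A}.\label{eq:gibbs}
\end{align}
The zero vector is always feasible. Every $A\in\cA_v$ can be grown from $\{v\}$ through connected sets, so (L1) and \eqref{eq:cons} give $|\nu_A|\le1$. From an optimal solution we define a distribution $Q_v$ on $\cX$ by taking the marginal of $\nu_{\{v\}}$ at $v$ and putting the missing mass on a fixed default label.

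\begin{theorem}\label{thm:lp}
For every Gibbs distribution $\mu$ on $G$ and every list system at $v$, the marginal $\mu_v$ of $\mu$ at $v$ satisfies
\[
\tv(Q_v,\mu_v)\le2k\,\loss_v(\mu).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:dlr}, the marginals of $\mu$ restricted to the lists are feasible. Hence the optimal solution $\nu$ satisfies
\begin{equation}\label{eq:opt}
\sum_{A\in\cA_v}(1-|\nu_A|)\le\loss_v(\mu).
\end{equation}

Consider the following experiment. Draw $X\sim\mu$. Independently draw a pattern $b$ from $\nu_{\{v\}}$; with the missing probability, let $b_v$ be the default label and \emph{abort}. Thus $b_v\sim Q_v$. If we have not aborted and $b_v=X_v$, stop. Otherwise set $A=\{v\}$ and repeat:
\begin{enumerate}
\item If $X_{\bar A}\notin\cL_A$, abort.
\item If $X$ and $b$ agree on $\partial A$, stop \emph{with cluster $A$}.
\item Form $A'$ by adding to $A$ the first vertex of $\partial A$ where $X$ and $b$ differ. Extend $b$ to $b'\in\cL_{A'}$ with probability $\nu_{A'}(b')/\nu_A(b)$, and abort with the remaining probability. Replace $(A,b)$ by $(A',b')$.
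\end{enumerate}
Step 3 is well defined by \eqref{eq:cons}. Throughout, $b\in\cL_A$ and $b$ differs from $X$ at every vertex of $A$. If $|A|$ reaches $k$, then (L2) forces an abort in step 1. So the experiment stays within $\cA_v$.

Suppose $a,b\in\cL_A$ differ everywhere on $A$ and agree on $\partial A$. This pair determines the order in which the vertices of $A$ are added, and the probabilities in step 3 telescope. By (L1), no restriction of $a$ causes an abort. Hence the experiment stops with cluster $A$, with $X_{\bar A}=a$ and with pattern $b$, with probability exactly $\mu(a)\nu_A(b)$. Multiplying \eqref{eq:gibbs} by $c_A(a_{\partial A})$ gives
\[
\mu(a)\,\nu_A(b)=\mu(b)\,\nu_A(a).
\]
Sum this identity over $A$, $a$ and $b$, and include the outcomes with $b_v=X_v$. For every set $S$ of labels we obtain
\[
\prob(X_v\in S,\ \text{no abort})=\prob(b_v\in S,\ \text{no abort}).
\]
Therefore $\tv(Q_v,\mu_v)\le\prob(\text{abort})$.

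An abort in step 1 has probability at most $\loss_v(\mu)$. For step 3, condition on $X$. The experiment reaches a given state $(A,b)$ with probability either $0$ or $\nu_A(b)$. So it aborts while passing from $A$ to $A'$ with probability at most
\[
\sum_{b\in\cL_A}\Big(\nu_A(b)-\sum_{b':\ b'_{\bar A}=b}\nu_{A'}(b')\Big)
=|\nu_A|-|\nu_{A'}|\le1-|\nu_{A'}|.
\]
Each $A'$ has fewer than $k$ predecessors $A$, and the initial draw aborts with probability $1-|\nu_{\{v\}}|$. By \eqref{eq:opt}, $\prob(\text{abort})\le(k+1)\loss_v(\mu)$.
\end{proof}

The loss is linear in $\mu$, so conditioning preserves it on average. This lets us sample the variables in sequence.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Fix a list system at each vertex. For $v=1,\dots,n$:
\begin{enumerate}
\item Solve the linear program at $v$ for the current factors, using a deterministic solver.
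\item Draw $x_v$ from the resulting distribution $Q_v(\cdot\mid x_{<v})$.
\item Add a unary indicator factor that fixes variable $v$ to $x_v$. Leave the lists unchanged.
\end{enumerate}
Output $x$ and $\widehat Z=\prod_\alpha\varphi_\alpha(x_\alpha)/Q(x)$, where $Q(x)=\prod_vQ_v(x_v\mid x_{<v})$.}}
\medskip

\begin{corollary}\label{cor:seq}
The output of Algorithm 1 satisfies
\[
\tv(Q,\mu)\le2k\sum_v\loss_v(\mu),\qquad \E\,|\widehat Z/Z-1|\le2\,\tv(Q,\mu).
\]
\end{corollary}

\begin{proof}
Couple the algorithm with $X\sim\mu$ one coordinate at a time, until they first differ. Each conditional distribution $\mu(\cdot\mid X_{<v})$ is a Gibbs distribution on $G$, so Theorem~\ref{thm:lp} gives
\[
\tv(Q,\mu)\le2k\sum_v\E\,\loss_v\big(\mu(\cdot\mid X_{<v})\big)=2k\sum_v\loss_v(\mu).
\]
Since $\widehat Z/Z=\mu(x)/Q(x)$, we also have $\E|\widehat Z/Z-1|\le\sum_x|\mu(x)-Q(x)|$.
\end{proof}

\subsection{Concentration of the posterior on short lists}

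\begin{theorem}\label{thm:main}
Fix $q$ and $\epsilon>0$. There is an algorithm with the following guarantee for every Gibbs prior on $G$, every channel with
\[
\rho\le(e\Delta)^{-1-\epsilon},
\]
and every $\delta\in(0,1)$. Given the model and $Y$, it outputs a sample with law $Q_Y$ and a number $\widehat Z$ such that
\[
\E_Y\,\tv(Q_Y,\mu_Y)\le\delta,\qquad\E\,|\widehat Z/Z_Y-1|\le2\delta .
\]
Its running time is polynomial in the input length and $1/\delta$, with an exponent that depends only on $q$ and $\epsilon$.
\end{theorem}

\begin{proof}
Put $\rho_0=(e\Delta)^{-1-\epsilon}$. Let $k$ be the least positive integer with $4kn(e\Delta)^{-\epsilon k}\le\delta$, and let $m=\lceil2k(1+1/\epsilon)\rceil$. For a label $a$ with $W_a(Y_i)>0$ define
\[
r_i(a)=\frac{\max_{b\ne a}W_b(Y_i)}{W_a(Y_i)},
\]
and call $a$ \emph{suspect} at $i$ if $r_i(a)\ge1$. Let $\cL_A$ consist of the patterns $a$ on $\bar A$ that have positive likelihood, use fewer than $m$ suspect labels, and, when $|A|=k$, satisfy
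\begin{equation}\label{eq:test}
\prod_{i\in A}r_i(a_i)<1 .
\end{equation}
Condition (L1) is immediate. Condition (L2) holds because $r_i(a)r_i(b)\ge1$ for distinct labels $a,b$. We run Algorithm 1 on $\mu_Y$ with these lists.

\emph{Error.} If we draw $Y$ and then a sample from $\mu_Y$, the pair has the same law as $(Y,X)$. So we can bound the expected loss by conditioning on $X$, after which the prior plays no role. Given $X$, the variables $r_i(X_i)$ are independent, and $\E\sqrt{r_i(X_i)}\le\rho_0$ by \eqref{eq:rho}. Markov's inequality gives, for every set $A$,
\begin{equation}\label{eq:fail}
\prob\Big(\prod_{i\in A}r_i(X_i)\ge1\ \Big|\ X\Big)\le\rho_0^{|A|}.
\end{equation}
In particular, each $X_i$ is suspect with probability at most $\rho_0$. Let $T$ count the suspect labels of $X$ in $\bar A$. We have $|\bar A|\le2\Delta k$ and $m\ge2k$. With $z=1/(\Delta\rho_0)\ge1$,
\[
\prob(T\ge m)\le z^{-m}(1+z\rho_0)^{2\Delta k}\le(\Delta\rho_0)^me^{2k}\le(e\Delta)^{-\epsilon m}\le\rho_0^k .
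\]
Hence $\E_Y\loss_v(\mu_Y)\le2(e\Delta)^k\rho_0^k=2(e\Delta)^{-\epsilon k}$. Corollary~\ref{cor:seq} and the choice of $k$ give both error bounds.

\emph{Running time.} At most one label at each vertex is not suspect. A pattern in $\cL_A$ is therefore determined by its suspect positions and their labels, and
\[
|\cL_A|\le q^m\sum_{j\le m}\binom{2\Delta k}{j}\le q^m\Delta^m(1+1/\Delta)^{2\Delta k}\le(e\Delta q)^m .
\]
Since $k\le(2/\epsilon)(e\Delta)^{\epsilon k/2}$, our choice of $k$ satisfies
$(e\Delta)^k\le e\Delta\,(1+8n/(\epsilon\delta))^{2/\epsilon}$.
Each of the $n$ programs has at most $(e\Delta)^k(e\Delta q)^m$ variables. This is bounded by a power of $(e\Delta)^k$ that depends only on $q$ and $\epsilon$. The coefficients are products of input numbers, so the programs can be built and solved in polynomial time.

\emph{Precision.} If the likelihoods are irrational, approximate them within a factor $e^{\pm\eta}$ by rationals, and use the approximations in both the factors and the lists. The bound on $\E\sqrt{r_i(X_i)}$ grows by at most $e^\eta$. The partition function and each posterior probability change by at most a factor $e^{2\eta n}$. Run the argument with $\epsilon/2$ and $\delta/8$, and take $\eta$ to be a small multiple of $\min(\epsilon,\delta)/n$. This also leaves room to make the random choices with finitely many bits.
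\end{proof}

For fixed $\Delta$ and $q$ and for $\epsilon\ge1$, each program has size $O((n/\delta)^{O(1/\epsilon)})$. With potentials of bounded bit length, the exponent of the total running time thus tends to $1$ as the signal grows. A single marginal needs only one program, whose size can be taken independent of $n$.

\subsection{Application to MAP perturbations}

At a somewhat higher signal, the same algorithm solves the optimization problems that the perturbation framework hands to a MAP solver.

\begin{theorem}\label{thm:map}
Fix $\Delta$ and a Gaussian channel with $s>\frac94\log(6e\Delta)$. Let $F(x)=\theta(x)+\sum_i\gamma_i(x_i)$, where $\gamma$ is either zero or the Gumbel perturbation in \eqref{eq:V}. For every Gibbs prior on $G$, one can find $x$ with $F(x)\ge\max F-\delta$ in time polynomial in the input length and $1/\delta$. The success probability is at least $1-\delta$ over $Y$, $\gamma$ and the algorithm.
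\end{theorem}

\begin{proof}
Let $\mu\propto e^{\beta F}$ with $\beta=\lceil(n+\log(2/\delta))/\delta\rceil$. Under $\mu$, the configurations with $F<\max F-\delta$ have probability at most $2^ne^{-\beta\delta}\le\delta/2$. We sample from $\mu$ by Algorithm 1, with lists defined by \eqref{eq:test} alone. They have size at most $2^{2\Delta k}$. By Corollary~\ref{cor:seq}, it suffices to show that $\E\,\loss_v(\mu)$ decays exponentially in $k$, uniformly in $n$ and $\beta$. Rounding is handled as before, with $\eta$ divided by $\beta$.

Condition on $X,Y,\gamma$. Write $R_i=r_i(X_i)$ and $\xi_i=\gamma_i(-X_i)-\gamma_i(X_i)$, and let $X^U$ be $X$ with the spins in $U$ flipped. Fix $A\in\cA_v$ of size $k$. For a configuration $x$, let $U(x)$ be the union of the components of $\{i:x_i\ne X_i\}$ that meet $A$.

If $U(x)=U$, then $x$ and $X$ agree on $\partial U$, so $\mu(x)\mu(X)=\mu(x^U)\mu(X^U)$. Summing over such $x$ and using $\beta\ge1$,
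\[
\mu\{x:U(x)=U\}\le\min\Big\{1,\frac{\mu(X^U)}{\mu(X)}\Big\}
\le\Big(\frac{p(X^U)}{p(X)}\prod_{i\in U}R_ie^{\xi_i}\Big)^{2/3}.
\]
The indicator that such an $x$ fails \eqref{eq:test} is at most
$\prod_{i\in A\setminus U}R_i^{1/3}\prod_{i\in A\cap U}R_i^{-1/3}$.
In the product of these two bounds, each $R_i$ with $i\in A\cup U$ has exponent $1/3$ or $2/3$.

Given $X$, the variables $\log R_i$ are independent $N(-2s,4s)$, so both moments equal $e^{-4s/9}$. Also $\E e^{2\xi_i/3}\le\Gamma(5/3)\Gamma(1/3)<5/2$, and $\E\,(p(X^U)/p(X))^{2/3}\le1$ by Jensen's inequality. The pair $(A,U)$ therefore contributes at most $(5/2)^{|U|}e^{-4s|A\cup U|/9}$ to the expected loss.

The set $A\cup U$ is connected and contains $v$. Each of its vertices lies in $A$ only, in $U$ only, or in both, and these choices have total weight $1+5/2+5/2=6$. Thus
\[
\E\,\loss_v(\mu)\le\sum_{j\ge k}\big(6e\Delta\,e^{-4s/9}\big)^j ,
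\]
which decays exponentially by the assumption on $s$.
\end{proof}

\subsection{Application to decoding}

Sparse codes are the extreme case of high coupling. The next result assumes no expansion, girth or geometric structure.

\begin{corollary}\label{cor:code}
Fix $\epsilon>0$. Consider an $n$-qubit stabilizer code of distance $d$ in which each qubit shares a generator with at most $\Delta$ others. Suppose it suffers depolarizing noise of rate $t$, where $4\sqrt{t/3}\le(e\Delta)^{-1-\epsilon}$. There is a decoder that receives the syndrome, runs in time polynomial in the size of the code's description and $1/\delta$, and fails with probability at most
\[
\delta+2\min\big\{P_{\mathrm{opt}},\ n(e\Delta)^{-\epsilon d}\big\},
\]
where $P_{\mathrm{opt}}$ is the failure probability of the optimal decoder.
\end{corollary}

\begin{proof}
Identify Pauli strings, up to phase, with $(\mathbb Z_2^2)^n$, and let $E$ be the error. By linear algebra, draw $Y$ uniformly among the strings with the observed syndrome. Then $X=Y+E$ is uniform among the strings with zero syndrome and is independent of $E$. This is the setting of Theorem~\ref{thm:main}, with $\rho=4\sqrt{t(1-t)/3}$. The decoder samples $X'$ from the posterior and outputs $E'=Y+X'$. At a cost of $\delta$, we may assume that the sample is exact.

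Given the syndrome, $E$ and $E'$ are i.i.d. If the stabilizer cosets have conditional probabilities $\pi_c$, the decoder fails with probability $1-\sum_c\pi_c^2\le2(1-\max_c\pi_c)$. This gives the first bound.

Each connected component of the support of $X+X'$ has zero syndrome. It is a stabilizer if it has fewer than $d$ qubits. So on failure, $X$ and $X'$ differ everywhere on some connected set of size $d$, and one of them fails \eqref{eq:test} there. The second bound follows from \eqref{eq:fail} and a union bound.
\end{proof}

\section{Hardness below the threshold}

In this section $\cX=\{-1,1\}$. Every channel can be written as
\begin{equation}\label{eq:erase}
W_a=\kappa W_*+(1-\kappa)W_a',
\end{equation}
where $W_*$ is proportional to $\min(W_{-1},W_1)$. The data can thus be generated after erasing each spin independently with probability $\kappa$. We consider a fixed channel for which $\kappa$ can be computed, and $W_*$ and $W'_a$ sampled, efficiently to any precision. This includes finite rational channels and Gaussian channels with rational $s$. We suppress the resulting exponentially small errors. An \emph{Ising model} is a Gibbs distribution with positive factors on single vertices and edges.

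\begin{theorem}\label{thm:hard}
There is a universal constant $C_0$ with the following property. Fix $\Delta$ and a channel with $\kappa\ge C_0/\Delta$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves $\E_Y\tv(Q_Y,\mu_Y)\le1/2$ for all Ising priors of maximum degree at most $\Delta$.
\end{theorem}

We will encode a formula as a prior whose data can be simulated without knowing a satisfying assignment. A posterior sample then reveals such an assignment.

\subsection{Hiding a solution from random probes}

A \emph{network} is a loopless multigraph of maximum degree at most $16$. Its edges are \emph{wires}, each carrying a bit, and its vertices are \emph{gates}. The \emph{view} of a gate is the tuple of bits on its wires. Each gate has a set of allowed views, and a \emph{solution} is an assignment of bits in which every view is allowed. A 3-CNF formula becomes a network by using one gate for each clause and a path of equality gates for each variable.

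We use the following form of Barrington's theorem \cite{Bar}. For every Boolean function $f(z)$ there are indices $i_j$ and permutations $\pi_j^0,\pi_j^1\in S_5$, for $j=1,\dots,L$, such that $\pi_1^{z_{i_1}}\cdots\pi_L^{z_{i_L}}$ is the identity exactly when $f(z)=1$.

\begin{lemma}\label{lem:hide}
There is a constant $L$ and an efficient map $\cN\mapsto\cN'$ on networks, replacing each gate by $L$ gates, with these properties.
\begin{enumerate}
\item $\cN'$ has a solution if and only if $\cN$ does, and a solution of $\cN'$ efficiently yields one of $\cN$.
\item Let $S'$ be a set of gates of $\cN'$, and let $S$ be the set of gates of $\cN$ with at least two replacements in $S'$. From the views of $S$ in a uniform solution of $\cN$, one can efficiently sample the views of $S'$ in a uniform solution of $\cN'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each wire by three \emph{shares}, whose sum modulo $2$ represents its bit. The constraint of a gate becomes a Boolean function of at most $48$ shares. Take a Barrington program for it. There are finitely many such functions, so by adding identity instructions we may assume that all programs have the same length $L\ge3$ and read every share.

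Replace the gate by a ring $g_1,\dots,g_L$. Seven wires from $g_j$ to the next gate encode a permutation $h_j\in S_5$, with $h_0=h_L$. The gate $g_j$ requires valid encodings and $h_j=h_{j-1}\pi_j^{z_{i_j}}$. Each share enters the ring at the first gate that reads it, and each reader passes a copy to the next reader of that share. Every new gate has at most $7+7+2=16$ wires.

Given the shares, a ring has exactly $120$ valid assignments, one for each $h_0$, if the represented view is allowed. Otherwise it has none. This proves the first claim. It also shows how to generate a uniform solution of $\cN'$: take a uniform solution of $\cN$, split each bit into uniform shares, and choose each $h_0$ uniformly, all independently.

For the second claim, we know the bit on each wire incident with $S$. So we can sample its three shares and complete the rings of $S$. Any other ring contains at most one gate $g_j$ of $S'$. The view of $g_j$ is determined by one share and by $h_{j-1}$, which is uniform and independent of all shares and all other rings. For a wire not incident with $S$ we therefore need at most two shares, one for each end. Any two of its shares are independent uniform bits, whatever the wire carries, so we can sample them too.
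\end{proof}

\subsection{Encoding a network as an Ising model}

We store a bit in the sum of a block of spins. Erasures hide it.

\begin{lemma}\label{lem:block}
Let $b$ be odd. Draw $b$ spins uniformly subject to having sum $\pm1$, and erase each independently with probability $\kappa$. Let $P_\pm$ be the law of the result. For every $\tau_0>0$ there is a constant $C$ such that $\kappa b\ge C$ implies $\tv(P_+,P_-)\le\tau_0$.
\end{lemma}

\begin{proof}
Fix a positive integer $j\le\kappa b/2$. By Chebyshev's inequality, fewer than $j$ spins are erased with probability at most $4/(\kappa b)$. Otherwise condition on the erased set and reveal all but $j$ of its spins, which can only increase the distance. The visible spins are uniform given their sum. That sum is $\pm1-T$, where $T$ is the sum of the $j$ hidden spins.

Draw the hidden spins one at a time. Each has conditional probability within $j/b$ of $1/2$ of being $+1$. So the law of $T$ is within $j^2/b$ of that of a sum $T_0$ of $j$ fair signs. By unimodality, the laws of $T_0$ and $T_0+2$ are at distance $\max_t\prob(T_0=t)\le j^{-1/2}$. Hence
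\[
\tv(P_+,P_-)\le\frac{4+2j^2}{\kappa b}+j^{-1/2}.
\]
Choose first $j$ and then $C$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Turn a 3-CNF formula into a network $\cN_0$ with $M$ gates. Apply Lemma~\ref{lem:hide} repeatedly to get $\cN_1,\dots,\cN_\ell$, where $\ell=\lceil\log_2\log_2(100M)\rceil$. The last network has $ML^\ell$ gates, which is polynomial in $M$.

\emph{The prior.} Let $b$ be the largest odd integer at most $\Delta/(17\cdot2^{16})$. By Lemma~\ref{lem:block}, if $C_0$ is large enough then
\[
\tau:=\tv(P_+,P_-)\le2^{-17}L^{-2}.
\]
For each gate $g$ of $\cN_\ell$ and each allowed view $a$, introduce a block of $b$ spins. Let $u_{g,a}=(1+\sum_ix_i)/2$, with the sum taken over the block; this is an integer. Define
\[
H(x)=\sum_{g,a}u_{g,a}(u_{g,a}-1)+\sum_g\Big(\sum_au_{g,a}-1\Big)^2
+\sum_{\text{wires }f=gg'}\Big(\sum_aa_fu_{g,a}-\sum_{a'}a'_fu_{g',a'}\Big)^2 .
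\]
Every term is a nonnegative integer. We have $H(x)=0$ exactly when all $u_{g,a}$ lie in $\{0,1\}$, each gate selects one view, and the selected views form a solution. Blocks with sum $1$ and blocks with sum $-1$ are equally numerous, so each solution corresponds to the same number of zeros of $H$.

Let $n$ be the number of spins, and take $p(x)\propto2^{-3nH(x)}$. In the bits $(1+x_i)/2$, the function $H$ is quadratic with integer coefficients. So $p$ is an Ising model with a description of polynomial length. A spin interacts only with spins of its own gate and of adjacent gates, so the degree is at most $17\cdot2^{16}b\le\Delta$. If the formula is satisfiable, then $p(H>0)\le2^{-2n}$, and $p$ is within $2^{-2n}$ of the uniform distribution on the zeros of $H$.

\emph{Simulating the data.} Suppose the formula is satisfiable, and let $X$ be a uniform zero of $H$. It encodes a uniform solution of $\cN_\ell$. Given that solution, the erased blocks are independent with laws $P_\pm$. Write
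\[
P_\pm=(1-\tau)P_*+\tau P'_\pm .
\]
These are fixed distributions on a finite set. Mark each block independently with probability $\tau$, and let $S_\ell$ be the set of gates with a marked block. Unmarked blocks can be drawn from $P_*$ with no knowledge of the solution. Marked blocks need only the views of $S_\ell$. By \eqref{eq:erase}, those views suffice to generate $Y$.

Define $S_{j-1}$ from $S_j$ as in Lemma~\ref{lem:hide}. At each level, gates belong to $S_j$ independently, each with probability at most $\eta_j$, where
\[
\eta_\ell=2^{16}\tau\le\frac1{2L^2},\qquad\eta_{j-1}=L^2\eta_j^2 .
\]
Thus $L^2\eta_0\le2^{-2^\ell}\le1/(100M)$, and $S_0$ is empty with probability at least $0.99$. The sets $S_j$ are independent of the solution. When $S_0$ is empty, applying Lemma~\ref{lem:hide} at levels $1,\dots,\ell$ samples the views of $S_\ell$ without knowing any solution. So from the formula alone we can generate, in polynomial time, data whose law is within $0.01+2^{-2n}$ of the law of $Y$ under the prior $p$.

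\emph{The reduction.} Run the assumed sampler on the simulated data, and accept if it outputs a zero of $H$. Reject if the simulation fails or the sampler exceeds its time bound. An unsatisfiable formula is never accepted. For a satisfiable formula, $\E_Y\mu_Y(H>0)=p(H>0)\le2^{-2n}$. We therefore accept with probability at least $1/2-0.01-2\cdot2^{-2n}>1/3$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{corollary}\label{cor:sharp}
There is a universal constant $C$ such that the following holds for every fixed $\Delta\ge3$ and every Gaussian channel with rational $s>0$.
\begin{enumerate}
\item If $s>2\log\Delta+2$, the posterior of every Gibbs prior of maximum degree $\Delta$ can be sampled to expected total variation error $\delta$, in time polynomial in the input length and $1/\delta$.
\item If $s<2\log\Delta-\log\log\Delta-C$, this is impossible unless $\mathrm{NP}=\mathrm{RP}$, even for Ising priors and $\delta=1/2$.
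\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\rho=e^{-s/2}<1/(e\Delta)$, so Theorem~\ref{thm:main} applies with some $\epsilon>0$. In the second case, the Gaussian tail bound $\kappa\ge c\,e^{-s/2}/(1+\sqrt s)$ gives $\kappa\Delta\ge c'e^{C/2}$ for universal constants $c,c'>0$. Theorem~\ref{thm:hard} applies once $C$ is large enough.
\end{proof}

\section{Conclusion}

When the data come from the model, enough signal makes every bounded-degree posterior tractable, however strong its couplings are. For Gaussian observations of binary variables, the required signal-to-noise ratio is $(2+o(1))\log\Delta$. The algorithm uses the data only to produce short lists of plausible local patterns, so Theorem~\ref{thm:lp} applies whenever such lists are available from any source.

The results have limits. The running time has a large exponent near the threshold, and we make no claim of practical speed. The bounds match to first order for Gaussian noise and up to a constant factor for erasures, but not for every channel. For bit flips of probability $t$, we give an algorithm when $t\le c/\Delta^2$ and prove hardness when $t\ge C/\Delta$, and the range between is open. Fields drawn independently of the couplings, as in the experiments of \cite{OHSJ}, are not covered. Finally, our hard instances have couplings of both signs. Attractive priors may remain tractable at much lower signal, and we do not settle whether they can be sampled in polynomial time with no data at all.

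\end{document}
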